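\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\tr}{{\rm tr}}
\begin{document}

\begin{center}
{\bfseries\Large A Short Proof of the Second-Order Unbiasedness\\[3pt]
of the Monte-Carlo Jackknife}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
Jiang, Lahiri and Nguyen (2016) showed that their Monte-Carlo jackknife, McJack, estimates the logarithm of a mean squared prediction error with bias $o(m^{-1})$, where $m$ is the number of small areas. Their argument rests on a theorem from the general jackknife theory for M-estimators. We give a short, self-contained proof. An exact identity expresses the error of the jackknife as a cross-validation average with mean zero, plus small remainders, so the bias of the plug-in estimator is never computed. The proof also determines in what sense an assumption on the penalizers has to be understood.

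\vskip5pt\noindent{\sl Key Words.} Cross-validation, jackknife, log-MSPE, McJack, M-estimator, second-order unbiasedness, small area estimation.
\end{quotation}

\section{Introduction}

In small area estimation, a predictor is usually reported together with an estimate of its mean squared prediction error (MSPE). Since Prasad and Rao (1990), the accepted standard for such an estimate has been second-order unbiasedness, that is, a bias of $o(m^{-1})$ when there are $m$ areas. The standard is hard to meet analytically if the predictor is computed from a model chosen by the data. Jiang, Lahiri and Nguyen (2016; hereafter, JLN) therefore proposed to evaluate the log-MSPE by simulation at an M-estimator of the parameters, and to correct the result by the jackknife of Quenouille (1956). Their main theorem says that this estimator, McJack, is second-order unbiased.

The proof in JLN has two parts. The unbiasedness of the jackknife itself is quoted from Theorem 5.2 of Jiang, Lahiri and Wan (2002; hereafter, JLW), and the simulation error is then bounded. We know of no other proof. Jiang and Torabi (2020) obtained second-order unbiasedness for a different Monte-Carlo estimator, Sumca. Hahn {\it et al.} (2024) and Lin {\it et al.} (2024) analyzed the jackknife through higher-order expansions. Their expansions hold in probability, and in the cross-sectional setting they require identically distributed data, so they do not yield the expectation needed here.

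In this paper, we prove both parts from Taylor's formula, the contraction principle and the Marcinkiewicz--Zygmund inequality. The new ingredient is an identity that takes the place of the JLW theorem. The simulation error is reduced to a single inequality. The conditions on moments, smoothness and Monte-Carlo sample size are those of JLN.

One assumption of JLN, {\it A6} below, bounds a function of the parameter without saying where the function is evaluated. We prove the theorem when the bound holds at each point near the true parameter, with no uniformity. If it is assumed at the true parameter alone, the theorem is false. For that case we give a counterexample, and a necessary and sufficient condition for the conclusion.

Section 2 reviews the existing proof and explains the idea of the new one. The theorems are stated in Section 3 and illustrated in Section 4. Section 5 contains some remarks, and Section 6 the proofs.

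\section{A brief review of the existing proof, and two observations}

Let $y_1,\dots,y_m$ be independent data vectors, not necessarily identically distributed. We write $\psi\in\mathbb{R}^r$ for the true parameter vector, with $r$ fixed, and $t$ for a generic one. Let $f_i(t)=f_i(t,y_i)$ be $\mathbb{R}^r$-valued with $\E f_i(\psi)=0$, and let the penalizers $a=a_{-0},a_{-1},\dots,a_{-m}$ be nonrandom functions of $t$. The M-estimator $\hat\psi=\hat\psi_{-0}$ and its delete-$j$ versions $\hat\psi_{-j}$ are obtained by solving $F_j(t)=0$, where
\begin{equation}
F_j(t)=\frac1m\Big\{\sum_{1\le i\le m,\;i\ne j}f_i(t)+a_{-j}(t)\Big\},\qquad 0\le j\le m.
\end{equation}
For a smooth function $b$, the jackknife estimator of $b(\psi)$ is
\begin{equation}\label{jack}
b(\hat\psi)-\frac{m-1}{m}\sum_{j=1}^m\{b(\hat\psi_{-j})-b(\hat\psi)\}.
\end{equation}

JLN take from JLW the fact that (\ref{jack}) has bias $o(m^{-1})$. They then replace $b$, the log-MSPE, by its simulated version, split the range of the simulated MSPE into three pieces, and bound the terms of a third-order expansion of the logarithm one by one. The main difficulty lies in the quoted fact. The usual way to establish a fact of this kind is to find the $m^{-1}$ term in the bias of $b(\hat\psi)$, find the corresponding term in the jackknife correction, and check that they agree. Two observations make this unnecessary. We describe them informally, for zero penalizers. Write $\mu_j(t)=\E f_j(t)$ and $\mu=m^{-1}\sum_{j=1}^m\mu_j$.

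(I) {\it The function being jackknifed can be changed.} Since $\mu$ vanishes at $\psi$ and has an invertible derivative there, we have $b(t)-b(\psi)=\ell(t)\mu(t)$ near $\psi$, for a smooth row vector $\ell$. Thus $b-b(\psi)$ differs from $\ell F_0$ by a function of size $m^{-1/2}$. The jackknife correction is linear in the function, and is of size $m^{-1}$ for a function of size one. Hence the corrections of $b$ and $\ell F_0$ differ by only $m^{-3/2}$.

(II) {\it The correction of $\ell F_0$ is explicit.} We have $F_0(\hat\psi)=0$ and $F_0(\hat\psi_{-j})=f_j(\hat\psi_{-j})/m$, so for $\ell F_0$ the sum in (\ref{jack}) equals $m^{-1}\sum_j(\ell f_j)(\hat\psi_{-j})$. Because $\hat\psi_{-j}$ is independent of $y_j$, this has the same mean as $m^{-1}\sum_j(\ell\mu_j)(\hat\psi_{-j})$. Replacing $\hat\psi_{-j}$ by $\hat\psi$ changes the mean by $o(m^{-1})$, and leaves $(\ell\mu)(\hat\psi)=b(\hat\psi)-b(\psi)$. This is the very error whose mean the jackknife has to remove.

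The separate devices are classical. The factorization in (I) is Hadamard's lemma. The independence used in (II) underlies cross-validation (e.g., Stone 1977), and evaluating a multiple of an estimating function on held-out data is familiar from cross-fitting (e.g., Chernozhukov {\it et al.} 2018). Locating roots by an inverse-function or fixed-point argument is also standard; see Foutz (1977) and, for delete-one estimators, Kuchibhotla (2018). So is the cancellation obtained by summing the delete-$j$ equations (cf. Reeds 1978). Our treatment of the simulation error is a condensed form of the argument in JLN.

\section{Second-order unbiasedness of McJack}

Let $\hat\theta$ be a predictor of a small area quantity $\theta$, possibly obtained after model selection. Let $s(t)$ be its MSPE when the parameter is $t$. The simulation produces $K$ independent copies $(\theta^{(k)},\hat\theta^{(k)})$ of $(\theta,\hat\theta)$ under $t$, as functions of $t$ and a vector $\xi$ of standard random variables. Put
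\[
\tilde s(t)=\frac1K\sum_{k=1}^K\{\hat\theta^{(k)}-\theta^{(k)}\}^2 .
\]
Fix $\lambda,\rho>0$, and let $b(t)$ and $\hat b(t)$ be $\log s(t)$ and $\log\tilde s(t)$, each truncated to $[-\lambda m^\rho,\lambda m^\rho]$. These functions may depend on $m$. The McJack estimator is
\begin{equation}\label{mcjack}
\widehat{b(\psi)}=\hat b(\hat\psi)-\frac{m-1}{m}\sum_{j=1}^m\{\hat b(\hat\psi_{-j})-\hat b(\hat\psi)\}.
\end{equation}

We write $\nabla h$ for the Jacobian of $h$, which is a row vector if $h$ is scalar. Let $\Gamma=m^{-1}\sum_{j=1}^m\E\nabla f_j(\psi)$, $\Delta_j=a-a_{-j}$, $\bar\Delta=m^{-1}\sum_{j=1}^m\Delta_j$ and $B_w=\{t:|t-\psi|\le w\}$. The assumptions of JLN, in their numbering, involve constants $w>0$ and $d>2+\rho$. ``Bounded'' means uniformly in $m$ and in the indices.

\medskip
{\it A1.} The $2d$th moments of the following are bounded: $f_j$ and its first and second partial derivatives at $\psi$, and the suprema over $B_w$ of its absolute third partial derivatives.

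{\it A2.} The $a_{-j}$, $0\le j\le m$, and their partial derivatives up to order three are bounded on $B_w$. Also, $m^\tau\Delta_j(\psi)$ and $m^\tau\nabla\Delta_j(\psi)$ are bounded, where $\tau=(d-2)/(2d+1)$.

{\it A3.} The log-MSPE has continuous fourth partial derivatives, bounded on $B_w$.

{\it A4.} $\limsup_{m\to\infty}\|\Gamma^{-1}\|<\infty$.

{\it A5.} For each $\delta>0$ there is a constant $c_\delta$ such that, for $0\le j\le m$, the event $\{F_j(\hat\psi_{-j})=0,\ \hat\psi_{-j}\in B_\delta\}$ has probability at least $1-c_\delta m^{-d}$.

{\it A6.} For some $\nu>0$, the function $\sum_{j=1}^m\Delta_j$ is $O(m^{-\nu})$.

{\it A7.} The vector $\xi$ and the data are independent.

{\it A8.} For $t\in B_w$, we have $0<c_1\le s(t)\le c_2$ and $|\hat\theta^{(k)}-\theta^{(k)}|\le G_k$. Here $c_1,c_2$ are constants, the $G_k$ do not depend on $t$, and $\E(G_k^q)$ is bounded for some $q\ge2\{2+(\rho\vee1)\}$.

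{\it A9.} $K/m^2\to\infty$.
\medskip

We understand {\it A6} pointwise: it holds at each fixed $t$ in some neighborhood of $\psi$, with a constant that may depend on $t$.

\medskip
{\bf Theorem 1} (JLN, Theorem 1). Under {\it A1}--{\it A9}, $\E\{\widehat{b(\psi)}-b(\psi)\}=o(m^{-1})$, the expectation being over both the data and $\xi$.
\medskip

The same proof settles the case in which {\it A6} is known only at the true parameter. Let $H$ be the Hessian at $\psi$ of the scalar function $t\mapsto\nabla b(\psi)\Gamma^{-1}\bar\Delta(t)$. Let $\Sigma=m^{-1}\sum_{j=1}^m{\rm Var}\{\Gamma^{-1}f_j(\psi)\}$ and $\gamma=\tau\wedge\nu$.

\medskip
{\bf Theorem 2.} Assume {\it A1}--{\it A9}, with {\it A6} required only at $t=\psi$. Then
\begin{equation}\label{rate}
\E\{\widehat{b(\psi)}-b(\psi)\}=-\frac{\tr(H\Sigma)}{2m}+O\Big(m^{-1-\gamma}+m^{1+\rho-d}+\frac mK\Big).
\end{equation}
In particular, McJack is second-order unbiased if and only if $\tr(H\Sigma)\to0$.

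\section{Two demonstrations}

\subsection{The square of a mean}

The mechanism of the proof can be seen in a textbook case. Let $f_j(t)=y_j-t$, $\psi=0$ and $b(t)=t^2$, with no penalizers. Then $\mu(t)=\ell(t)=-t$, and $\hat\psi_{-j}$ is the delete-$j$ mean $\bar y_{-j}$. The estimator (\ref{jack}) equals
\[
\frac{1}{m(m-1)}\sum_{i\ne j}y_iy_j=\frac1m\sum_{j=1}^m\bar y_{-j}\,y_j=-\frac1m\sum_{j=1}^m\{\ell(f_j-\mu_j)\}(\hat\psi_{-j}).
\]
Each term on the right has mean zero, by independence. Identity (\ref{key}) below extends this formula to the general case.

\subsection{Assumption {\it A6} cannot be confined to one point}

Consider the Fay--Herriot model in which, under $t$, $\theta_i\sim N(t,1/2)$ and $y_i|\theta_i\sim N(\theta_i,1/2)$, independently over the areas. Let $\psi=1$, and predict $\theta_1$ by $y_1/2$, so that $s(t)=(1+t^2)/4$. Take $K=m^3$ and
\[
f_j(t)=y_j-t,\qquad a(t)=0,\qquad a_{-j}(t)=(t-1)^2,\quad 1\le j\le m.
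\]
Then $\hat\psi=\bar y$. With $z_j=\bar y_{-j}-1$, let $\hat\psi_{-j}$ be the root $1+2z_j/[1+\{1-4z_j/(m-1)\}^{1/2}]$ of $F_j$ if $4z_j\le m-1$, and $1$ otherwise. Since $|\hat\psi_{-j}-1|\le2|z_j|$, normal tail bounds give {\it A5} for every $d$. The function $\Delta_j(t)=-(t-1)^2$ vanishes at $\psi$ together with its derivative, so {\it A2} holds, and {\it A6} holds at $t=\psi$. The remaining assumptions are immediate.

Here $\nabla b(\psi)=1$, $\Gamma=-1$, $\Sigma=1$ and $H=2$. By Theorem 2, the bias of McJack is $-m^{-1}+o(m^{-1})$. The reason is that the penalizer moves each $\hat\psi_{-j}$ by about $z_j^2/m$, which has mean about $m^{-2}$, and the jackknife adds up $m$ such moves.

\section{Discussion}

The proof expands the estimators only to first order, and it never identifies the $m^{-1}$ term in the bias of $b(\hat\psi)$. If there are no penalizers, or if {\it A6} holds uniformly near $\psi$, it ends with Step 4 below. Step 5 serves only to cover the weaker readings of {\it A6}.

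The predictor enters through {\it A3} and {\it A8} alone, and {\it A3} is used only to bound the derivatives of $b$ up to order three. Checking these two assumptions for a given selection rule is a separate matter. It is the subject of the second theorem of JLN, on the Fay--Herriot model, which we do not revisit.

\section{Proofs}

\subsection{Proof of Theorem 1}

Throughout, $m$ is large, and sums over $j$ run from $1$ to $m$. The letter $c$ stands for nonrandom constants that do not depend on $m$, $K$, $j$ or $t$, and $O(x)$ is a quantity bounded in norm by $cx$. We use the Marcinkiewicz--Zygmund inequality (e.g., Chow and Teicher 1997, sec.~10.3) in the following form: if $X_1,\dots,X_n$ are independent with mean zero and $p\ge2$, then
\begin{equation}\label{mz}
\E\Big|\frac1n\sum_{i=1}^nX_i\Big|^p\le c_p\,n^{-p/2}\max_i\E|X_i|^p .
\end{equation}

For a function $h$ on a ball $S$, let $\|h\|_{k,S}$ be the least number that is both a bound and a Lipschitz constant, on $S$, for all partial derivatives of orders $0,\dots,k-1$ of the components of $h$. We omit $S$ when $S=B_w$. The product rule gives $\|h_1h_2\|_{2,S}\le c\|h_1\|_{2,S}\|h_2\|_{2,S}$. For $t,t^*,x\in S$, Taylor's formula gives
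\begin{equation}\label{taylor}
h(t)-h(t^*)=\nabla h(x)(t-t^*)+O\{\|h\|_{2,S}(|t-x|+|t^*-x|)\,|t-t^*|\}.
\end{equation}

Put $W_j=1+\|f_j\|_3$ and $\phi_j=f_j+\Delta_j=m(F_0-F_j)$. By {\it A1}, {\it A2} and the mean value theorem, $\E W_j^{2d}\le c$, $\|\Delta_j\|_3\le c$ and $\|\phi_j\|_3\le cW_j$. Differentiation under the expectation gives $\|\mu_j\|_3\le c$ and $\nabla\mu(\psi)=\Gamma$. By {\it A8}, $b=\log s$ on $B_w$, and it is bounded there. By {\it A3}, its cubic Taylor polynomial at $\psi$ is then bounded on $B_w$, and so has bounded coefficients. Hence $\|b\|_3\le c$.

\medskip
{\it Step 1: Local roots.} For $0\le j\le m$, let $Z_j$ be the largest absolute value at $\psi$ of the partial derivatives of orders $0,1,2$ of the components of $F_j-\mu$. Let $Z=m^{-1/2}+\max_jZ_j$. We have $\E Z_0^{2d}\le cm^{-d}$ by (\ref{mz}). For $j\ge1$ we have $Z_j\le Z_0+cW_j/m$, and $\E\max_j(W_j/m)^{2d}\le cm^{1-2d}$. Thus
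\begin{equation}\label{Z}
\E Z^{2d}\le cm^{-d}.
\end{equation}
Also, $\max_j\|F_j\|_3\le cm^{-1}\sum_jW_j$. By (\ref{mz}) and Markov's inequality, the right side exceeds a suitable constant $L$ with probability $O(m^{-d})$. For a small constant $\delta<w\wedge1$, define
\[
\Omega_j=\{\|F_j\|_3\le L,\ Z_j\le\delta^2\},\qquad\Omega=\bigcap_{j=0}^m\Omega_j .
\]
Then $\Prob(\Omega^c)\le cm^{-d}$.

On $\Omega_j$ we have $|F_j(\psi)|\le c\delta^2$ and $\|\nabla F_j(t)-\Gamma\|\le c\delta$ for $t\in B_\delta$, with $c$ free of $\delta$. By {\it A4}, if $\delta$ is small enough, the map $t\mapsto t-\Gamma^{-1}F_j(t)$ has derivative of norm at most $1/2$ on $B_\delta$, and moves $\psi$ by at most $\delta/2$. It is therefore a contraction of $B_\delta$ into itself. So $F_j$ has a unique zero $t_j$ in $B_\delta$, and
\begin{equation}\label{inv}
|t-t^*|\le c|F_j(t)-F_j(t^*)|,\qquad\|\{\nabla F_j(t)\}^{-1}\|\le c,\qquad t,t^*\in B_\delta .
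\end{equation}
Off $\Omega_j$, put $t_j=\psi$. By uniqueness and {\it A5}, $\Prob(\hat\psi_{-j}\ne t_j)\le cm^{-d}$. For $j\ge1$, $t_j$ is determined by $F_j$, and hence is independent of $y_j$.

Write $u_j=t_j-t_0$ and $D_jh=h(t_j)-h(t_0)$. On $\Omega$, we have
\begin{equation}\label{basic}
F_0(t_0)=0,\qquad D_jF_0=\phi_j(t_j)/m,\qquad|u_j|\le cW_j/m,\qquad|t_j-\psi|\le cZ.
\end{equation}
The two inequalities follow from (\ref{inv}), and the last also holds for $j=0$.

\medskip
{\it Step 2: The simulation error.} Fix $t\in B_\delta$, and let $z=\tilde s(t)/s(t)-1$. Then
\[
|\hat b(t)-b(t)-z|\le z^2+cm^\rho|z|^{q/2}.
\]
Indeed, if $|z|\le1/2$, there is no truncation, by {\it A8}, and the left side is $|\log(1+z)-z|\le z^2$. Otherwise, it is at most $2\lambda m^\rho+|z|\le cm^\rho|z|^{q/2}$. By {\it A8}, $z$ is an average of $K$ independent variables with mean zero and bounded moments of order $q/2$. So (\ref{mz}) gives
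\[
|\E\{\hat b(t)-b(t)\}|\le c(K^{-1}+m^\rho K^{-q/4})\le cK^{-1},
\]
because $K\ge m^2$ and $q/4\ge1+\rho/2$. By {\it A7}, we may condition on the data and take $t=t_j$. Moreover, $\E|\hat b(\hat\psi_{-j})-\hat b(t_j)|\le2\lambda m^\rho\,\Prob(\hat\psi_{-j}\ne t_j)\le cm^{\rho-d}$. The absolute values of the coefficients in (\ref{mcjack}) add up to $2m-1$. Thus, with $J=b(t_0)-\frac{m-1}{m}\sum_jD_jb$,
\begin{equation}\label{mc}
\E\{\widehat{b(\psi)}-J\}=O(m/K+m^{1+\rho-d})=o(m^{-1}).
\end{equation}

\medskip
{\it Step 3: The identity.} Let $M(t)$ and $\beta(t)$ be the averages of $\nabla\mu$ and $\nabla b$ over the segment from $\psi$ to $t$. Then $\mu(t)=M(t)(t-\psi)$ and $b(t)-b(\psi)=\beta(t)(t-\psi)$. Since $\|M\|_2,\|\beta\|_2\le c$ and $M(\psi)=\Gamma$, we may assume that $\delta$ was chosen so small that $M$ has a bounded inverse on $B_\delta$. The nonrandom row vector $\ell=\beta M^{-1}$ then satisfies
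\[
b-b(\psi)=\ell\mu\ \text{ on }B_\delta,\qquad\|\ell\|_{2,B_\delta}\le c,\qquad\ell(\psi)=\nabla b(\psi)\Gamma^{-1}.
\]
Split $\ell\phi_j$ into its centered part $e_j$ and its mean $v_j$, and define $R$, by
\[
e_j=\ell(f_j-\mu_j),\qquad v_j=\ell(\mu_j+\Delta_j),\qquad R=\ell(F_0-\mu)+b/m .
\]
Then $\frac{m-1}{m}b+R=\ell F_0+b(\psi)$. Applying $D_j$ and using (\ref{basic}), we get, on $\Omega$,
\[
\frac{m-1}{m}D_jb+D_jR=\frac{(\ell\phi_j)(t_j)}{m}=\frac{e_j(t_j)+D_jv_j+v_j(t_0)}{m}.
\]
Now sum over $j$, noting that $m^{-1}\sum_jv_j=b-b(\psi)+\ell\bar\Delta$. The result is
\begin{equation}\label{key}
J-b(\psi)=-\frac1m\sum_je_j(t_j)+\sum_jD_jR-\frac1m\sum_jD_jv_j-(\ell\bar\Delta)(t_0)\qquad\text{on }\Omega .
\end{equation}

\medskip
{\it Step 4: The remainders.} We bound the two middle terms of (\ref{key}) on $\Omega$. Let $V=m^{-1}\sum_jW_j^2\ge1$, so that $\sum_j|u_j|^2\le cV/m$ and $\E V^2\le c$. By (\ref{taylor}) with $x=t_0$, and (\ref{basic}),
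\[
\nabla F_0(t_0)\sum_ju_j=\frac1m\sum_j\phi_j(t_j)+O(V/m)=\frac1m\sum_j\phi_j(t_0)+O(V/m).
\]
The last average is $\bar\Delta(t_0)-a(t_0)/m$, because $F_0(t_0)=0$. By (\ref{inv}), it follows that $|\sum_ju_j|\le c\{V/m+|\bar\Delta(t_0)|\}$.

All the $t_j$ lie in a ball $S\subset B_\delta$ with center $\psi$ and radius at most $cZ$. The partial derivatives of $F_0-\mu$ of orders $0,1,2$ are bounded by $Z$ at $\psi$ and have Lipschitz constant $c$, so they are $O(Z)$ on $S$. Hence $\|R\|_{2,S}\le cZ$, and (\ref{taylor}) gives
\begin{equation}\label{rem1}
\sum_jD_jR=\nabla R(t_0)\sum_ju_j+O\Big(Z\sum_j|u_j|^2\Big)=O\{ZV/m+Z|\bar\Delta(t_0)|\}.
\end{equation}

Next, (\ref{taylor}) with $x=\psi$, together with $\nabla F_0(\psi)=\Gamma+O(Z)$, gives
\[
D_jv_j=\nabla v_j(\psi)u_j+O(ZW_j/m),\qquad D_jF_0=\Gamma u_j+O(ZW_j/m).
\]
By (\ref{basic}) and {\it A2}, $mD_jF_0=\phi_j(t_j)=f_j(\psi)+O(m^{-\tau}+ZW_j)$. Eliminating $u_j$, we obtain
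\begin{equation}\label{rem2}
mD_jv_j=\nabla v_j(\psi)\Gamma^{-1}f_j(\psi)+O(m^{-\tau}+ZW_j).
\end{equation}

Substituting (\ref{rem1}), (\ref{rem2}) and $\ell(t_0)=\ell(\psi)+O(Z)$ into (\ref{key}) gives, on $\Omega$,
\[
J-b(\psi)=-Y-\ell(\psi)\bar\Delta(t_0)+O\{Z|\bar\Delta(t_0)|+ZV/m+m^{-1-\tau}\},
\]
where
\[
Y=\frac1m\sum_j\Big\{e_j(t_j)+\frac1m\nabla v_j(\psi)\Gamma^{-1}f_j(\psi)\Big\}.
\]
The variable $Y$ is defined on the whole sample space, and $|Y|\le cV$. It has mean zero, because $\E f_j(\psi)=0$, $\E e_j(t)=0$ for each $t\in B_\delta$, and $t_j$ is independent of $y_j$. By the Cauchy--Schwarz inequality, $|\E(Y1_\Omega)|=|\E(Y1_{\Omega^c})|\le cm^{-d/2}$ and $\E(ZV)\le cm^{-1/2}$. Since $|J-b(\psi)|\le cm$ everywhere, $\Omega^c$ contributes $O(m^{1-d})$ to the bias of $J$. The exponents $d/2$, $3/2$ and $d-1$ all exceed $1+\tau$, so
\begin{equation}\label{main}
\E\{J-b(\psi)\}=-\ell(\psi)\E\{\bar\Delta(t_0)1_\Omega\}+O\big[\E\{Z|\bar\Delta(t_0)|1_\Omega\}+m^{-1-\tau}\big].
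\end{equation}
If {\it A6} holds uniformly on $B_\delta$, then $\bar\Delta(t_0)=O(m^{-1-\nu})$, and (\ref{mc}) and (\ref{main}) already prove the theorem.

\medskip
{\it Step 5: The penalizers, without uniformity.} Let $U=-\Gamma^{-1}m^{-1}\sum_jf_j(\psi)$. Then $|U|\le cZ$, $\E U=0$ and ${\rm Var}(U)=\Sigma/m$. On $\Omega$, we have $m^{-1/2}\le Z\le2$ and $0=F_0(t_0)=F_0(\psi)+\Gamma(t_0-\psi)+O(Z^2)$. Hence $t_0-\psi=U+O(Z^2)$.

By {\it A6} at $t=\psi$, $\bar\Delta(\psi)=O(m^{-1-\nu})$. By {\it A2}, $\nabla\bar\Delta(\psi)=O(m^{-\tau})$ and $\|\bar\Delta\|_3\le c$. Taylor's formula therefore gives, on $\Omega$,
\[
\bar\Delta(t_0)=Q+O(m^{-\gamma}Z^2+Z^3),\qquad Q=\nabla\bar\Delta(\psi)U+\tfrac12\nabla^2\bar\Delta(\psi)[U,U].
\]
We have $|Q|\le c(m^{-\tau}Z+Z^2)$ everywhere, so $\E(|Q|1_{\Omega^c})\le cm^{-d/2}$, as for $Y$. Also, $\ell(\psi)\E Q=\tr(H\Sigma)/(2m)$, and $\E(m^{-\gamma}Z^2+Z^3)=O(m^{-1-\gamma})$ by (\ref{Z}). Thus (\ref{main}) becomes
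\begin{equation}\label{final}
\E\{J-b(\psi)\}=-\frac{\tr(H\Sigma)}{2m}+O(m^{-1-\gamma}).
\end{equation}

Finally, let $h(t)=\ell(\psi)\bar\Delta(t)$, so that $\|h\|_3\le c$. For a fixed unit vector $x$ and a small fixed $\eta>0$,
\[
x'Hx=\eta^{-2}\{h(\psi+\eta x)-2h(\psi)+h(\psi-\eta x)\}+O(\eta).
\]
By {\it A6}, the three values of $h$ tend to zero as $m\to\infty$. Letting $\eta\to0$ afterwards shows that $x'Hx\to0$. As $H$ is symmetric, $H\to0$. Since $\Sigma$ is bounded, (\ref{mc}) and (\ref{final}) complete the proof. \hfill$\Box$

\subsection{Proof of Theorem 2}

Up to and including (\ref{final}), the preceding proof uses {\it A6} only at $t=\psi$. Adding (\ref{mc}) and (\ref{final}) gives (\ref{rate}). The remainder in (\ref{rate}) is $o(m^{-1})$, because $\gamma>0$, $d>2+\rho$ and {\it A9} holds. This gives the last assertion. \hfill$\Box$

\section*{References}
\begingroup\small
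\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{3pt}

\noindent\hspace*{-1.5em}Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018), Double/debiased machine learning for treatment and structural parameters, {\it Econom. J.} 21, C1--C68.

Chow, Y. S. and Teicher, H. (1997), {\it Probability Theory: Independence, Interchangeability, Martingales}, 3rd ed., Springer, New York.

Foutz, R. V. (1977), On the unique consistent solution to the likelihood equations, {\it J. Amer. Statist. Assoc.} 72, 147--148.

Hahn, J., Hughes, D. W., Kuersteiner, G. and Newey, W. K. (2024), Efficient bias correction for cross-section and panel data, {\it Quantitative Economics} 15, 783--816.

Jiang, J., Lahiri, P. and Nguyen, T. (2016), A unified Monte-Carlo jackknife for small area estimation after model selection, arXiv:1602.05238.

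Jiang, J., Lahiri, P. and Wan, S.-M. (2002), A unified jackknife theory for empirical best prediction with M-estimation, {\it Ann. Statist.} 30, 1782--1810.

Jiang, J. and Torabi, M. (2020), Sumca: simple, unified, Monte-Carlo-assisted approach to second-order unbiased mean-squared prediction error estimation, {\it J. Roy. Statist. Soc. B} 82, 467--485.

Kuchibhotla, A. K. (2018), Deterministic inequalities for smooth M-estimators, arXiv:1809.05172.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024), When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators, arXiv:2411.02909.

Prasad, N. G. N. and Rao, J. N. K. (1990), The estimation of the mean squared error of small-area estimators, {\it J. Amer. Statist. Assoc.} 85, 163--171.

Quenouille, M. H. (1956), Notes on bias in estimation, {\it Biometrika} 43, 353--360.

Reeds, J. A. (1978), Jackknifing maximum likelihood estimates, {\it Ann. Statist.} 6, 727--739.

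Stone, M. (1977), An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion, {\it J. Roy. Statist. Soc. B} 39, 44--47.

\endgroup
\end{document}
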